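\documentclass{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{(A\arabic{assumption})}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CI}{\mathcal{I}}
\newcommand{\bI}{\overline{\mathcal{I}}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\mgf}{\mathsf{M}}
\newcommand{\psd}[1]{\mathcal{S}^+_{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}

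\title[Large deviations for CNNs under optimal regularity]{Large deviation principles for convolutional Bayesian neural networks under an optimal regularity condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The conditional covariances of a convolutional network with Gaussian weights are known to satisfy a large deviation principle (LDP) in the infinite-channel limit when the patch extractors are Lipschitz up to a sublinear error. We prove an LDP for extractors that are only locally H\"older, with a constant $\Lambda(R)=e^{o(R^2)}$ on the ball of radius $R$. This covers gated layers and oscillating activations. The weak principle needs no further assumption, and under linear growth the principle is full, with a good rate function. The rate function is the lower semicontinuous envelope of the known one, and it need not be a sum of one-layer costs. The condition on $\Lambda$ is optimal. Whenever it fails, there is a smooth activation with $|\sigma(x)|\le|x|$ and $|\sigma'(x)|\le\Lambda(|x|)$ for which a network with two hidden layers of width $n$ satisfies no LDP with speed $n$.
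\end{abstract}

\maketitle

\section{Introduction}

A convolutional neural network (CNN) alternates linear filters, shared by all positions of a grid, with fixed nonlinear stages such as activation, pooling and gating. If the filters are Gaussian, each layer is Gaussian given the previous one. The law of the network is then determined by a Markov chain of random covariance matrices. When the number of channels grows, this chain concentrates and the network becomes a Gaussian process \cite{GRA,Novak,Yang}. Large deviations of the chain measure the cost of leaving this limit, and they govern Bayesian inference with a suitably scaled likelihood \cite{ABH,PTZ}.

For fully connected neural networks (FCNNs), large deviation principles have been obtained for bounded activations \cite{MPT}, for activations of sublinear growth \cite{ABH}, for the ReLU \cite{Vogel}, and for all Lipschitz activations \cite{MPPTT}.

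For CNNs, the reference result is due to Bassetti, De Palma and Ladelli \cite[Theorem~3.3]{BDL}. They encode the nonlinear stages in a patch extractor, and assume that it is continuous and Lipschitz up to a sublinear error. On finitely many inputs, this hypothesis includes those used for FCNNs. It is nevertheless much stronger than what the Gaussian limit requires, and it excludes gated convolutions, although these are smooth and grow linearly.

In this paper we determine \emph{how fast the local Lipschitz constant of the extractors may grow} before the LDP breaks down. We obtain the following results.
\begin{enumerate}
\item An LDP for the covariances when the extractors are locally H\"older, with constant $e^{o(R^2)}$ on the ball of radius $R$, and a necessary and sufficient condition for the rate function to be good (\textbf{Theorem~\ref{thm:main}}). The statement contains \cite[Theorem~3.3]{BDL}.
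\item A comparison of the rate function with the formula of \cite{BDL}. They agree for analytic extractors. In general they differ, and the rate function is not additive over the layers (\textbf{Proposition~\ref{prop:rate}}).
\item The optimality of the bound $e^{o(R^2)}$ (\textbf{Theorem~\ref{thm:sharp}}). In particular, smoothness and linear growth of the activation do not imply an LDP, even for FCNNs.
\item LDPs for the posterior and for the rescaled output (\textbf{Proposition~\ref{prop:post}}).
\end{enumerate}

Section~\ref{sec:setting} describes the model and Section~\ref{sec:main} contains the statements. Section~\ref{sec:general} isolates the properties of the covariance chain that we use. The proofs are in Section~\ref{sec:proofs} and in the Appendix.

\section{Convolutional neural networks: the setting}\label{sec:setting}

We use the model of \cite{BDL}. There are $L$ hidden layers. Layer $\ell$ has $C_\ell$ channels, $N_\ell$ spatial positions, and a mask $\CM_\ell$ with $M_\ell$ elements. Its nonlinear stages are described by the \emph{patch extractors}
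\[
T^{(i,\ell)}_m:\R^{N_\ell}\to\R,\qquad i=1,\dots,N_{\ell+1},\quad m\in\CM_\ell .
\]
For an input $\mathbf x\in\R^{C_0\times N_0}$, set $h^{(0)}(\mathbf x)=\mathbf x$ and
\[
h^{(\ell+1)}_{c,i}(\mathbf x)=\frac1{\sqrt{M_\ell C_\ell}}\sum_{c'=1}^{C_\ell}\sum_{m\in\CM_\ell}
W^{(\ell)}_{m,c',c}\,T^{(i,\ell)}_m\big(h^{(\ell)}_{c',:}(\mathbf x)\big),\qquad \ell=0,\dots,L .
\]

\subsection{Examples}

\begin{example}[Convolution with an activation]\label{ex:act}
Take $T^{(i,\ell)}_m(z)=\sigma(z_{i+m})$ for $\ell\ge1$, with periodic or zero padding. The case $N_\ell=M_\ell=1$ is an FCNN. The activation $\sigma(x)=x\cos x$, proposed for CNNs in \cite{GCU}, grows linearly and has an unbounded derivative.
\end{example}

\begin{example}[Gated convolution]\label{ex:gate}
In a gated layer the channels come in pairs, and one member of each pair is multiplied by a function $g$ of the other. We regard a pair as a single channel with positions $(i,e)$ and mask elements $(m,e')$, where $e,e'\in\{1,2\}$, and set
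\[
T^{((i,e),\ell)}_{(m,e')}(z)=\sqrt2\,\delta_{e,e'}\,z_{i+m,1}\,g(z_{i+m,2}).
\]
The sigmoid $g(x)=1/(1+e^{-x})$ gives the gated linear unit of \cite{GLU}, which grows linearly. The choice $g(x)=x/(1+e^{-x})$ gives SwiGLU \cite{Shazeer}, which grows quadratically.
\end{example}

\subsection{Conditional Gaussian structure}

\begin{assumption}[Gaussian prior]\label{A1}
The weights are independent, and $W^{(\ell)}_{m,c',c}\sim\CN(0,\lambda_\ell^{-1})$.
\end{assumption}

Fix inputs $\mathbf x_1,\dots,\mathbf x_P$ and put $D_\ell=N_\ell P$. Let $\psd{D}$ be the cone of positive semidefinite $D\times D$ matrices. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm and $\ran Q$ for the range of a matrix. Define $G^{(\ell)}:\R^{D_\ell}\to\psd{D_{\ell+1}}$ by
\[
\big[G^{(\ell)}(z)\big]_{i,\mu;j,\mu'}=\frac1{\lambda_\ell M_\ell}\sum_{m\in\CM_\ell}T^{(i,\ell)}_m(z_{:,\mu})\,T^{(j,\ell)}_m(z_{:,\mu'}),
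\]
and let $H^{(\ell)}_c=[h^{(\ell)}_{c,i}(\mathbf x_\mu)]_{i,\mu}\in\R^{D_\ell}$. Given the first $\ell$ layers, the vectors $H^{(\ell+1)}_c$ are independent centred Gaussian vectors with covariance
\begin{equation}\label{eq:K}
\frac1{C_\ell}\sum_{c=1}^{C_\ell}G^{(\ell)}\big(H^{(\ell)}_c\big);
\end{equation}
see \cite[Proposition~2.1]{BDL}. For $\ell=0$ this matrix is deterministic, and we call it $\K^{(1)}$.

\section{Main results}\label{sec:main}

The asymptotic regime is that of \cite{BDL}.

\begin{assumption}[Infinite-channel limit]\label{A2}
For $\ell=1,\dots,L$ one has $C_\ell=C_\ell(n)$ and $C_\ell(n)/n\to\alpha_\ell\in(0,\infty)$. Nothing else depends on $n$.
\end{assumption}

The next two conditions concern a single layer $\ell$. In both, $T$ stands for any of the functions $T^{(i,\ell)}_m$.

\begin{assumption}[Local H\"older condition]\label{A3}
There are $r\in(0,1]$ and a nondecreasing function $\Lambda\ge1$, with $\log\Lambda(R)=o(R^2)$ as $R\to\infty$, such that
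\[
|T(z)-T(z')|\le\Lambda(R)\,|z-z'|^r\qquad\text{whenever } |z|,|z'|\le R .
\]
\end{assumption}

\begin{assumption}[Asymptotic Lipschitz condition, \cite{BDL}]\label{A4}
$T$ is continuous, and
\[
|T(z)-T(z')|\le L_T|z-z'|+\rho_T(z)+\rho_T(z')
\]
for a constant $L_T$ and a locally bounded function $\rho_T(z)=o(|z|)$.
\end{assumption}

We call the network \emph{admissible} if, for some $\ell_0\in\{0,\dots,L\}$, the layers $1,\dots,\ell_0$ satisfy \ref{A3} and the layers $\ell_0+1,\dots,L$ satisfy \ref{A4}. The case $\ell_0=0$ is the one treated in \cite{BDL}, and our main interest is in $\ell_0=L$. The activation $x\cos x$ and the two gates of Example~\ref{ex:gate} satisfy \ref{A3} with a polynomial $\Lambda$. None of them satisfies \ref{A4}, since a bounded displacement of $z$ can change $T(z)$ by an amount of order $|z|$.

Let $\K^{(\ell+1,n)}$ denote the matrix \eqref{eq:K}. We study the trajectory
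\[
\K_n=\big(\K^{(2,n)},\dots,\K^{(L+1,n)}\big)\in\XX:=\psd{D_2}\times\dots\times\psd{D_{L+1}} .
\]
The space $\XX$ carries the distance $\max_\ell\|Q_\ell-Q'_\ell\|$, and $B^\delta$ is the open $\delta$-neighbourhood of $B\subset\XX$. In an admissible network $\|G^{(\ell)}(z)\|\le e^{o(|z|^2)}$ as $|z|\to\infty$. Hence the covariances of the Gaussian limit,
\[
\K^{(\ell+1)}=\E\big[G^{(\ell)}\big(\sqrt{\K^{(\ell)}}\,Z\big)\big],\qquad Z\sim\CN(\mathbf 0,\id_{D_\ell}),
\]
are well defined. We put $V_\ell=\ran\K^{(\ell)}$.

\subsection{Large deviations for the covariance tensor}

All LDPs have speed $n$, and we use the terminology of \cite{DZ}. In particular, a \emph{weak} LDP consists of the lower bound for open sets and the upper bound for compact sets. For a symmetric matrix $\Theta$, $Q\in\psd{D_\ell}$ and $Q'\in\psd{D_{\ell+1}}$, let
\[
\mgf_\ell(\Theta\mid Q)=\E\, e^{\tr(\Theta\, G^{(\ell)}(\sqrt QZ))},\qquad
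I_\ell(Q'\mid Q)=\sup_\Theta\big\{\tr(\Theta Q')-\log\mgf_\ell(\Theta\mid Q)\big\}.
\]
For $\Q=(Q_2,\dots,Q_{L+1})\in\XX$, with the convention $Q_1=\K^{(1)}$, let
\[
\CI(\Q)=\sum_{\ell=1}^L\alpha_\ell\, I_\ell(Q_{\ell+1}\mid Q_\ell),\qquad
\bI(\Q)=\lim_{\delta\downarrow0}\ \inf_{\{\Q\}^\delta}\CI .
\]
Thus $\CI$ is the function found in \cite{BDL}, and $\bI$ is its lower semicontinuous envelope.

\begin{theorem}[LDP in CNNs]\label{thm:main}
Assume \ref{A1} and \ref{A2}, and let the network be admissible.
\begin{enumerate}
\item[(a)] The sequence $(\K_n)_n$ satisfies a weak LDP on $\XX$ with rate function $\bI$.
\item[(b)] The rate function $\bI$ is good if and only if there is $A<\infty$ such that
\begin{equation}\label{eq:growth}
\|G^{(\ell)}(z)\|\le A(1+|z|^2)\qquad\text{for all } z\in V_\ell,\ \ell=1,\dots,L .
\end{equation}
In that case the full LDP holds. This applies in particular when the extractors grow at most linearly.
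\item[(c)] If every hidden layer satisfies \ref{A3} with a polynomial $\Lambda$, then, whether or not \eqref{eq:growth} holds, every Borel set $B\subset\XX$ satisfies
\[
\limsup_{n\to\infty}\frac1n\log\PP(\K_n\in B)\le-\lim_{\delta\downarrow0}\ \inf_{B^\delta}\bI .
\]
\end{enumerate}
\end{theorem}

Part (b) covers $x\cos x$ and the gated linear unit, and part (c) covers SwiGLU. The bound in (c) is that of an extended LDP in the sense of \cite{BM}. Applied to cylinder sets, it yields a weak LDP for $\K^{(L+1,n)}$ alone, although the contraction principle is not available.

When $\ell_0=0$, the function $\CI$ is lower semicontinuous by \cite{BDL}, so that $\bI=\CI$. The next result describes the general situation.

\begin{proposition}[The rate function]\label{prop:rate}
Let the network be admissible.
\begin{enumerate}
\item[(a)] $\bI(\Q)=\CI(\Q)$ whenever $\ran Q_\ell=V_\ell$ for $\ell=2,\dots,L$.
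\item[(b)] If the extractors are real analytic, then $\bI=\CI$ on $\XX$.
\item[(c)] There is a network with $L=3$, whose extractors grow at most linearly and satisfy \ref{A3} with $r=1$ and $\Lambda(R)=O(R)$, for which $\bI\ne\CI$. Moreover, for this network $\bI$ is not of the form $J_1(Q_2)+J_2(Q_3\mid Q_2)+J_3(Q_4\mid Q_3)$ for any functions $J_\ell$.
\end{enumerate}
\end{proposition}

So the rate function can have memory, although the covariances form a Markov chain. The reason is that a gate can detect how a covariance approaches a singular matrix, and the limit does not record this.

\subsection{Optimality of the regularity condition}

\begin{theorem}[Failure of the LDP]\label{thm:sharp}
Let $\Lambda:[0,\infty)\to[1,\infty)$ be nondecreasing, with
\[
\limsup_{R\to\infty}R^{-2}\log\Lambda(R)>0 .
\]
Then there are two inputs and an activation $\sigma\in C^\infty(\R)$, with
\begin{equation}\label{eq:class}
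|\sigma(x)|\le|x|,\qquad|\sigma'(x)|\le\Lambda(|x|)\qquad(x\in\R),
\end{equation}
for which the following holds. In the FCNN with activation $\sigma$, $L=2$, $C_1=C_2=n$ and standard Gaussian weights, neither $(\K_n)_n$ nor $(\K^{(3,n)})_n$ satisfies a weak LDP, with any rate function.
\end{theorem}

By Theorems~\ref{thm:main} and~\ref{thm:sharp}, \emph{the LDP holds for all networks of Example~\ref{ex:act} with a smooth activation satisfying \eqref{eq:class} if and only if $\log\Lambda(R)=o(R^2)$.}

\subsection{LDP under the posterior and for the rescaled network}

Suppose that the outputs $H^{(L+1)}_c$, $c\le C_{L+1}$, are observed with independent $\CN(0,\beta^{-1})$ errors, and let $\mathbf y$ be the vector of observations. By \cite[Lemma~3.4]{BDL}, the posterior law of $\K^{(L+1,n)}$ has a density with respect to its prior law that is proportional to
\[
w(K)=\det(\Sigma_K)^{-1/2}\exp\Big(-\frac\beta2\,\mathbf y^\top\Sigma_K^{-1}\mathbf y\Big),\qquad \Sigma_K=\id+\beta\,\id_{C_{L+1}}\otimes K .
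\]

\begin{proposition}\label{prop:post}
Under the assumptions of Theorem~\ref{thm:main} and \eqref{eq:growth}, the prior and the posterior laws of $\K^{(L+1,n)}$ satisfy the LDP with the good rate function
$J(Q)=\inf\{\bI(\Q):Q_{L+1}=Q\}$. Under the prior, $(n^{-1/2}H^{(L+1)}_c)_{c\le C_{L+1}}$ satisfies the LDP with the good rate function
\[
(z_c)_c\longmapsto\inf\Big\{J(Q)+\frac12\sum_c|u_c|^2:\ z_c=\sqrt Q\,u_c\text{ for all }c\Big\}.
\]
\end{proposition}

\begin{proof}
The prior LDP follows by contraction. The function $w$ is continuous with values in $(0,1]$, and the prior laws are tight. Hence the posterior densities are bounded above, and locally bounded away from zero, uniformly in $n$. This gives the posterior LDP. The rescaled output has the law of $(\sqrt{\K^{(L+1,n)}}Z_c/\sqrt n)_c$, where the $Z_c$ are independent standard Gaussian vectors, independent of $\K^{(L+1,n)}$. A second contraction concludes the proof.
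\end{proof}

\subsection{Comparison with earlier proofs}

The proofs in \cite{BDL,MPPTT,Vogel} proceed one layer at a time. They establish a conditional LDP that is stable under perturbations of the incoming covariance, so that a theorem of Chaganty \cite{Cha} applies. Such an argument always produces an additive rate function. By Proposition~\ref{prop:rate}(c), it cannot give Theorem~\ref{thm:main}.

For the upper bound we instead condition the whole trajectory on an exponentially small cell. The conditional laws of single channels then define a nearby deterministic trajectory whose cost is controlled. The passage from a conditioned product measure to its marginals is due to Csisz\'ar \cite{Csi}, and partitions into few cells are used in a similar spirit in nonlinear large deviations \cite{Austin}. The lower bound is a standard change of measure. Theorem~\ref{thm:sharp} exploits the fact that a single channel can put the covariance at a point of infinite Cram\'er rate. This is related to the failure of Cram\'er's upper bound on sets that are not closed, observed by Slaby \cite{Slaby}.

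\section{A general covariance structure}\label{sec:general}

Let $Z^{(\ell)}_c$ be independent standard Gaussian vectors in $\R^{D_\ell}$. By \eqref{eq:K}, we may realize $\K_n$ through the recursion
\begin{equation}\label{eq:chain}
\K^{(1,n)}=\K^{(1)},\qquad \K^{(\ell+1,n)}=\frac1{C_\ell}\sum_{c=1}^{C_\ell}G^{(\ell)}\big(\sqrt{\K^{(\ell,n)}}\,Z^{(\ell)}_c\big).
\end{equation}
The proof of Theorem~\ref{thm:main} applies to any chain of this form whose maps $G^{(\ell)}:\R^{D_\ell}\to\psd{D_{\ell+1}}$ have the properties in the first lemma below. The three lemmas of this section are proved in the Appendix.

\begin{lemma}\label{lem:G}
\begin{enumerate}
\item[(a)] Under \ref{A3}, $G^{(\ell)}$ is $r$-H\"older on the ball of radius $R$, with constant at most $c(1+R)\Lambda(R)^2$, where $c$ does not depend on $R$.
\item[(b)] Under \ref{A4}, $G^{(\ell)}$ is continuous and grows at most quadratically. Moreover, uniformly over matrices $U,U'$ in a bounded set,
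\[
\sup_z\frac{\|G^{(\ell)}(Uz)-G^{(\ell)}(U'z)\|}{1+|z|^2}\to0\qquad\text{as }\|U-U'\|\to0 .
\]
\end{enumerate}
\end{lemma}

Let $\gamma$ be the standard Gaussian law in the relevant dimension, let $\CH(\mu\mid\pi)$ be the relative entropy, and put $\CH(\nu)=\CH(\nu\mid\gamma)$. We use the entropy inequality
\begin{equation}\label{eq:DV}
\int f\,d\mu\le\CH(\mu\mid\pi)+\log\int e^f\,d\pi
\end{equation}
and two of its special cases, the second for a law $\nu$ on $\R^D$:
\begin{equation}\label{eq:ent}
\mu(\CE)\log\frac1{\pi(\CE)}\le\CH(\mu\mid\pi)+\log2,\qquad \int|z|^2\,d\nu\le4\CH(\nu)+2D\log2 .
\end{equation}
We also use that the operator norm of $\sqrt Q-\sqrt{Q'}$ is at most $\|Q-Q'\|^{1/2}$; see \cite[Theorem~X.1.1]{Bhatia}. Whenever the integral exists, set
\[
\Phi_\ell(Q,\nu)=\int G^{(\ell)}(\sqrt Q\,z)\,\nu(dz).
\]

\begin{lemma}\label{lem:var}
Let $G^{(\ell)}$ be continuous.
\begin{enumerate}
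\item[(a)] $I_\ell(\Phi_\ell(Q,\nu)\mid Q)\le\CH(\nu)$.
\item[(b)] If $I_\ell(Q'\mid Q)<\infty$, there are compactly supported laws $\nu_k$ with $\Phi_\ell(Q,\nu_k)\to Q'$ and $\CH(\nu_k)\to I_\ell(Q'\mid Q)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:range}
Let the network be admissible.
\begin{enumerate}
\item[(a)] $\ran\K^{(\ell,n)}\subset V_\ell$ for all $\ell$. If $\CI(\Q)<\infty$, then $\ran Q_\ell\subset V_\ell$ for all $\ell$.
\item[(b)] If $(Q_k,Q'_k)\to(Q,Q')$ and $\ran Q_k\subset V_\ell=\ran Q$, then $\liminf_kI_\ell(Q_k'\mid Q_k)\ge I_\ell(Q'\mid Q)$.
\end{enumerate}
\end{lemma}

\section{Proofs}\label{sec:proofs}

The first three subsections prove Theorem~\ref{thm:main}. The last two prove Proposition~\ref{prop:rate} and Theorem~\ref{thm:sharp}.

\subsection{The lower bound}

Only continuity is needed here.

\begin{proposition}\label{prop:lower}
Let the maps $G^{(\ell)}$ be continuous. For every open $O\subset\XX$,
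\[
\liminf_{n\to\infty}\frac1n\log\PP(\K_n\in O)\ge-\inf_O\CI=-\inf_O\bI .
\]
\end{proposition}

\begin{proof}
The equality holds because $O$ is open. Let $I_\ell(Q'\mid Q)<\infty$, let $\varepsilon>0$, and let $\mathcal U'$ be an open neighbourhood of $Q'$. We claim that $Q$ has an open neighbourhood $\mathcal U$ such that, for large $n$,
\begin{equation}\label{eq:step}
\inf_{\tilde Q\in\mathcal U}\PP\big(\K^{(\ell+1,n)}\in\mathcal U'\mid\K^{(\ell,n)}=\tilde Q\big)\ge e^{-C_\ell(I_\ell(Q'\mid Q)+\varepsilon)} .
\end{equation}
By Lemma~\ref{lem:var}(b), there are $\delta>0$ and a compactly supported $\nu$ such that $\CH(\nu)<I_\ell(Q'\mid Q)+\varepsilon$ and $\mathcal U'$ contains every element of $\psd{D_{\ell+1}}$ within $2\delta$ of $\Phi_\ell(Q,\nu)$. Let $\CE$ be the set of $(z_c)_{c\le C_\ell}$ such that all $z_c$ lie in the support of $\nu$ and
\[
\Big\|\frac1{C_\ell}\sum_cG^{(\ell)}(\sqrt Q\,z_c)-\Phi_\ell(Q,\nu)\Big\|\le\delta .
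\]
The law of large numbers gives $\nu^{\otimes C_\ell}(\CE)\to1$. By \eqref{eq:ent}, it follows that $\gamma^{\otimes C_\ell}(\CE)\ge e^{-C_\ell(\CH(\nu)+o(1))}$. By uniform continuity, $\|G^{(\ell)}(\tilde Q^{1/2}z)-G^{(\ell)}(Q^{1/2}z)\|\le\delta$ on the support of $\nu$ for all $\tilde Q$ near $Q$. This proves \eqref{eq:step}.

Now let $\Q\in O$ with $\CI(\Q)<\infty$. Apply the claim to $(Q_\ell,Q_{\ell+1})$ for $\ell=L,L-1,\dots,1$, in this order, shrinking each neighbourhood so that their product lies in $O$. The Markov property gives the lower bound $-\CI(\Q)-\varepsilon\sum_\ell\alpha_\ell$.
\end{proof}

\subsection{The upper bound}

\begin{proposition}\label{prop:upper}
Let $B\subset\XX$ be a Borel set. Suppose either that the network is admissible and $B$ is bounded, or that every hidden layer satisfies \ref{A3} with a polynomial $\Lambda$. Then, for every $\delta>0$,
\[
\limsup_{n\to\infty}\frac1n\log\PP(\K_n\in B)\le-\inf_{B^\delta}\CI .
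\]
\end{proposition}

\begin{proof}
In the second case take $\ell_0=L$. Let $s>0$ be such that $\PP(\K_n\in B)\ge e^{-ns}$ along a subsequence, to which we restrict $n$. We have to show that $\inf_{B^\delta}\CI\le s$. Fix $\eta>0$.

\emph{Step 1: choice of a cell.} Choose $b$ so large that the event
\[
\Omega_n=\big\{|Z^{(\ell)}_c|\le b\sqrt n\text{ for all }\ell\le L,\ c\le C_\ell\big\}
\]
has probability at least $1-e^{-ns}/2$ for large $n$. On $\Omega_n\cap\{\K_n\in B\}$ we have $\max_\ell\|\K^{(\ell,n)}\|\le a_n$ for a deterministic $a_n$. In the first case $a_n$ is a constant. In the second case the $G^{(\ell)}$ grow polynomially, so by \eqref{eq:chain} we can take $a_n$ to be a power of $n$. In both cases Lemma~\ref{lem:G}(a) shows that
\begin{equation}\label{eq:holder}
\text{for $\ell\le\ell_0$, the H\"older constant of $G^{(\ell)}$ on $\{|z|\le b\sqrt{n(a_n+1)}\}$ is at most $e^{o(n)}$.}
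\end{equation}

Let $d=1+\sum_\ell D_\ell^2$. For large $n$, the ball of radius $a_n$ in $\XX$ can be partitioned into at most $e^{d\eta n}$ Borel cells of diameter at most $e^{-\eta n}$. For one of these cells, say $\Delta$, the event
\[
\CE=\Omega_n\cap\{\K_n\in B\cap\Delta\}
\]
has probability at least $\frac12e^{-n(s+d\eta)}$.

\emph{Step 2: a deterministic trajectory.} The event $\CE$ and the trajectory $\K_n$ are invariant under permutations of the channels within each layer. Hence the law $\nu_\ell$ of $Z^{(\ell)}_c$ given $\CE$ does not depend on $c$. The relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Therefore
\begin{equation}\label{eq:super}
\sum_{\ell=1}^LC_\ell\,\CH(\nu_\ell)\le\CH\big(\PP(\,\cdot\mid\CE)\mid\PP\big)=-\log\PP(\CE)\le n(s+d\eta)+\log2 .
\end{equation}
Define $\Q=\Q(n)$ by $Q_1=\K^{(1)}$ and $Q_{\ell+1}=\Phi_\ell(Q_\ell,\nu_\ell)$. By Lemma~\ref{lem:var}(a) and \eqref{eq:super},
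\begin{equation}\label{eq:cost}
\CI(\Q)\le s+d\eta+o(1).
\end{equation}

\emph{Step 3: this trajectory is close to $B$.} Let $e_\ell$ be the supremum of $\|\K^{(\ell,n)}-Q_\ell\|$ on $\CE$, so that $e_1=0$. On $\CE$, the matrix $\K^{(\ell+1,n)}$ is within $e^{-\eta n}$ of its conditional mean given $\CE$. By the permutation invariance, this mean equals $\E[G^{(\ell)}(\sqrt{\K^{(\ell,n)}}Z^{(\ell)}_1)\mid\CE]$. Hence
\begin{equation}\label{eq:rec}
e_{\ell+1}\le e^{-\eta n}+\E\Big[\big\|G^{(\ell)}\big(\sqrt{\K^{(\ell,n)}}Z_1^{(\ell)}\big)-G^{(\ell)}\big(\sqrt{Q_\ell}\,Z_1^{(\ell)}\big)\big\|\ \Big|\ \CE\Big].
\end{equation}

Suppose that $\ell\le\ell_0$ and that $e_\ell$ decays exponentially in $n$. The two arguments of $G^{(\ell)}$ in \eqref{eq:rec} lie in the ball of \eqref{eq:holder}, and they differ by at most $b\sqrt{ne_\ell}$. Thus
\[
e_{\ell+1}\le e^{-\eta n}+e^{o(n)}e_\ell^{r/2},
\]
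which again decays exponentially.

Suppose next that $\ell>\ell_0$ and $e_\ell\to0$. We are then in the first case, so the matrices are bounded. By Lemma~\ref{lem:G}(b), the expectation in \eqref{eq:rec} is at most $o(1)\int(1+|z|^2)\,d\nu_\ell$. The integral is bounded by \eqref{eq:ent} and \eqref{eq:super}, so $e_{\ell+1}\to0$.

By induction all $e_\ell$ tend to zero, and so $\Q\in B^\delta$ for large $n$. Now \eqref{eq:cost} gives $\inf_{B^\delta}\CI\le s+d\eta$, and we let $\eta\downarrow0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

For compact $B$ we have $\lim_{\delta\downarrow0}\inf_{B^\delta}\CI\ge\inf_B\bI$, because $\bI\le\CI$ and $\bI$ is lower semicontinuous. Parts (a) and (c) therefore follow from Propositions~\ref{prop:lower} and~\ref{prop:upper}.

Assume \eqref{eq:growth}, and put $\xi_\ell=C_\ell^{-1}\sum_c|Z_c^{(\ell)}|^2$. Lemma~\ref{lem:range}(a) and Markov's inequality give
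\[
\|\K^{(\ell+1,n)}\|\le A\big(1+\|\K^{(\ell,n)}\|\,\xi_\ell\big),\qquad \PP(\xi_\ell>t)\le\big(2^{D_\ell/2}e^{-t/4}\big)^{C_\ell}.
\]
So $(\K_n)_n$ is exponentially tight. An exponentially tight weak LDP is full and has a good rate function \cite[Lemma~1.2.18]{DZ}.

Conversely, suppose that \eqref{eq:growth} fails at layer $\ell$. Then $\ell\le\ell_0$ by Lemma~\ref{lem:G}(b), and there are $z_k\in V_\ell$ with $|z_k|\to\infty$ and $\tr G^{(\ell)}(z_k)/|z_k|^2\to\infty$. Write $z_k=\sqrt{\K^{(\ell)}}u_k$ with $|u_k|=O(|z_k|)$, and let $B_k$ be the ball with centre $u_k$ and radius $e^{-|z_k|^2}$. Then $-\log\gamma(B_k)=O(|z_k|^2)$. By Lemma~\ref{lem:G}(a), $G^{(\ell)}(\sqrt{\K^{(\ell)}}u)=G^{(\ell)}(z_k)+o(1)$ uniformly for $u\in B_k$. The laws
\[
\nu_k=(1-|z_k|^{-2})\gamma+|z_k|^{-2}\gamma(\,\cdot\mid B_k)
\]
have bounded entropy by convexity, while $\tr\Phi_\ell(\K^{(\ell)},\nu_k)\to\infty$. Using $\nu_k$ at layer $\ell$ and $\gamma$ at all other layers, we obtain an unbounded sequence of trajectories on which $\bI\le\CI$ is bounded. So $\bI$ is not good. \qed

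\subsection{Proof of Proposition \ref{prop:rate}}

Part (a) is immediate from Lemma~\ref{lem:range}.

For (b), let $\bI(\Q)<\infty$. Then $\Q$ is a limit of trajectories on which $\CI$ is bounded, so $\ran Q_\ell\subset V_\ell$. By (a), it suffices to show by induction that equality holds. It holds for $\ell=1$. If it holds for $\ell$, then $I_\ell(Q_{\ell+1}\mid Q_\ell)<\infty$ by Lemma~\ref{lem:range}(b). Let $u\in V_{\ell+1}$ be nonzero. The analytic function $u^\top G^{(\ell)}(\cdot)u\ge0$ does not vanish identically on $V_\ell$, so it is positive almost everywhere there. Hence $\mgf_\ell(-tuu^\top\mid Q_\ell)\to0$ as $t\to\infty$. Since the rate is finite, $u^\top Q_{\ell+1}u>0$. Thus $\ran Q_{\ell+1}=V_{\ell+1}$.

For (c), take $P=M_\ell=\lambda_\ell=\alpha_\ell=1$, $\K^{(1)}=1$ and $(N_1,N_2,N_3,N_4)=(1,1,2,1)$. The three extractors are
\[
z\mapsto z_+,\qquad y\mapsto(1,f(y)),\qquad(a,b)\mapsto a_+\min(b_-,1),
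\]
where $x_\pm=\max(\pm x,0)$ and $f(y)=(1-||y|-1|)_+$. Let $E=\operatorname{diag}(1,0)$ and $h=-\log\PP(|Z|\ge2\sqrt2)$. From the definitions,
\[
\begin{gathered}
I_1(\tfrac12\mid1)=0,\qquad I_1(0\mid1)=\log2,\qquad I_2(E\mid\tfrac12)=h,\qquad I_2(E\mid0)=0,\\
I_3(0\mid E)=0,\qquad I_3(1\mid E)=\infty .
\end{gathered}
\]
With Lemma~\ref{lem:range}(b), this gives $\bI(\frac12,E,0)=h$ and $\bI(0,E,0)=\log2$. We shall prove that
\begin{equation}\label{eq:memory}
\bI(\tfrac12,E,1)\le h+\tfrac12,\qquad\bI(0,E,1)>\log2+\tfrac12 .
\end{equation}
The first inequality shows that $\bI\neq\CI$. The two together show that $\bI(q,E,1)-\bI(q,E,0)$ depends on $q\in\{0,\frac12\}$, which rules out an additive form.

Let $E_p=(1-p)E+p\K^{(3)}$. By convexity $I_2(E_p\mid\frac12)\le h$, and the correlation coefficient $\rho_p$ of $E_p$ tends to $0$ with $p$. If $(a,b)\sim\CN(\mathbf0,E_p)$, the conditional variance of $a$ given $b$ is $1-\rho_p^2$. Restricting to $b\le-1$, we see that $\mgf_3(\theta\mid E_p)=\infty$ for $\theta>\theta_p:=1/(2-2\rho_p^2)$. Moreover, $\log\mgf_3\ge0$ for $\theta\ge0$, and $\log\mgf_3\ge\theta/2$ for $\theta<0$ by Jensen's inequality. Hence $I_3(1\mid E_p)\le\theta_p$. Letting $p\downarrow0$ gives the first inequality in \eqref{eq:memory}.

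If the second one fails, there are $(q_k,E_k,t_k)\to(0,E,1)$ with
\begin{equation}\label{eq:contra}
I_2(E_k\mid q_k)+I_3(t_k\mid E_k)\le\tfrac12+o(1).
\end{equation}
By Lemma~\ref{lem:var}(b), $E_k$ has diagonal entries $1$ and $s_k^2$, and off-diagonal entry $\rho_ks_k$, with $s_k,\rho_k\ge0$. For large $k$ we have $s_k>0$ and $\rho_k<1$, since otherwise the third extractor vanishes almost surely and $I_3(t_k\mid E_k)=\infty$. In particular $q_k>0$. Writing $a=(1-\rho_k^2)^{1/2}Z+\rho_kZ'$ and $b=s_kZ'$ with independent standard Gaussians, we get
\[
G^{(3)}(a,b)\le(1-\rho_k^2)\,Z^2\min(s_k|Z'|,1)^2 .
\]
As $s_k\to0$, dominated convergence gives $I_3(t_k\mid E_k)\ge\theta t_k/(1-\rho_k^2)-o(1)$ for every $\theta\in(0,\frac12)$. So \eqref{eq:contra} forces both $\rho_k\to0$ and $I_2(E_k\mid q_k)\to0$.

On the other hand, $f(\sqrt{q_k}Z)/\sqrt{q_k}$ is at most $|Z|$ and converges to $|Z|$. Hence $I_2(E_k\mid q_k)\to0$ implies, for all $(u,v)$ near the origin,
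\[
\limsup_k\Big(u\,\frac{\rho_ks_k}{\sqrt{q_k}}+v\,\frac{s_k^2}{q_k}\Big)\le\log\E\, e^{u|Z|+vZ^2}.
\]
Letting $(u,v)\to0$ along the axes, we find $\rho_ks_k/\sqrt{q_k}\to\E|Z|$ and $s_k^2/q_k\to1$. Thus $\rho_k\to\E|Z|>0$, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

The activation has plateaus and combs of narrow teeth, placed at very sparse scales. At certain widths, one channel on a plateau produces a covariance of rank one. Its direction can be tuned so that, in the next layer, one input hits a negative tooth whenever the other hits the middle of a positive tooth. At other widths such a tuning requires many aligned channels, and it is cheaper to pay for the two teeth separately.

\emph{Step 1: construction.} Fix the constants
\[
t_0=\frac1{80},\quad t_1=144,\quad\kappa=\frac{37\cdot144}{t_0},\quad\zeta=\frac1{2\sqrt\kappa},\quad b=4\kappa+1,\quad\eta=\frac{\sqrt{t_0}}{80},
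\]
and an integer $m\ge312\,t_1/\zeta$. Below, $c$ denotes positive constants depending only on these. Let $S_1<S_2<\cdots$ be integers, and set
\[
R_j=mS_j,\qquad\delta_j=e^{-20S_j^2},\qquad\omega_j=e^{bR_j^2}.
\]
We require only that $S_1$ is large enough and that $S_{j+1}\ge40\,\omega_j$. Choose smooth functions as follows.
\begin{itemize}
\item $\varphi_j$ takes values in $[0,1]$. It equals $1$ on the \emph{plateau} $[R_j,R_j+1]$, vanishes at distance at least $1/\omega_j$ from it, and satisfies $|\varphi_j'|\le2\omega_j$.
\item $g_j$ is $1$-periodic with values in $[0,1]$. It equals $1$ within $\delta_j$ of $\Z$, vanishes at distance at least $2\delta_j$ from $\Z$, and satisfies $|g_j'|\le2/\delta_j$. Put $f_j(u)=g_j(u)-g_j(u-\frac12)$.
\item $\chi$ takes values in $[0,1]$. It equals $1$ on $[2,3]$, vanishes outside $[1,4]$, and satisfies $|\chi'|\le2$.
\end{itemize}
Define $\sigma(x)=0$ for $x\le0$, and for $x>0$
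\[
\sigma(x)=\sum_{j\ge1}\Big[x\,\varphi_j(x)+\zeta S_j\,\chi(x/S_j)\,f_j(\omega_j\log x)\Big].
\]
All the terms have disjoint supports, so $\sigma$ is smooth and $|\sigma(x)|\le|x|$. The $j$-th summand is supported in $[S_j,R_j+2]$. There $|\sigma'|\le e^{c_0S_j^2}$, with $c_0=bm^2+21$.

Take two inputs with $\K^{(1)}=\id_2$. Write $Z_c=(Z_{c1},Z_{c2})$ for the pre-activations of the first layer and $y_c=(y_{c1},y_{c2})$ for those of the second. Set
\[
v_c=(\sigma(Z_{c1}),\sigma(Z_{c2})),\quad Y=\K^{(2,n)}=\frac1n\sum_cv_cv_c^\top,\quad X=\K^{(3,n)}_{12}=\frac1n\sum_c\sigma(y_{c1})\sigma(y_{c2}).
\]
Given $Y$, the $y_c$ are independent with law $\CN(\mathbf0,Y)$. We shall show that, for all large $k$,
\begin{align}
\PP(X=-\zeta^2)&\ge e^{-30n}\qquad\text{if } n=R_k^2,\label{eq:cheap}\\
\PP(X<-0.9\,\zeta^2)&\le e^{-34n}\qquad\text{if } n=S_{k+1}.\label{eq:dear}
\end{align}

\emph{Step 2: proof of \eqref{eq:cheap}.} We drop the index $k$. Require that $Z_{11}$ and $Z_{12}$ lie in $[R,R+1]$, and that $\omega\log(Z_{12}/Z_{11})$ is within $\delta/2$ of $\Z+\frac12$. For each value of $Z_{11}$, the allowed values of $Z_{12}$ have Lebesgue measure at least $\delta/2$, because $\omega\log z$ runs through many periods at almost constant speed. So this event has probability at least $c\,\delta e^{-(R+1)^2}\ge e^{-2n}$. Require also that all other first-layer pre-activations are negative, which has probability at least $4^{-n}$.

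On these events $y_{c2}=(Z_{12}/Z_{11})\,y_{c1}$, and $y_{c1}$ has variance in $[1,2]$. For $c\le m^2$, require that $y_{c1}\in[2.1S,2.9S]$ and that $\omega\log y_{c1}$ is within $\delta/2$ of $\Z$. Each of these events has probability at least $c\,\delta e^{-9S^2/2}\ge e^{-25S^2}$, and gives $\sigma(y_{c1})=\zeta S=-\sigma(y_{c2})$. For $c>m^2$, require $y_{c1}<0$. Since $n=m^2S^2$, we obtain $X=-\zeta^2$, with total probability at least
\[
e^{-2n}\,4^{-n}\,e^{-25n}\,2^{-n}\ge e^{-30n}.
\]

\emph{Step 3: tuned covariances are rare when $n=S_{k+1}$.} If $Y_{11}>0$, put
\[
\beta=\frac{Y_{12}}{Y_{11}},\qquad\tau^2=Y_{22}-\beta^2Y_{11}=\frac1n\sum_c(v_{c2}-\beta v_{c1})^2 .
\]
Then $y\sim\CN(\mathbf0,Y)$ can be written with $y_2=\beta y_1+\tau Z'$, where $Z'$ is a standard Gaussian independent of $y_1$. For $j\le k$, define
\[
\mathcal B_j=\Big\{Y_{11}>t_0,\ \ \tau<\frac\eta{\omega_j},\ \ \frac15\le\beta\le5,\ \ |\beta-1|>\frac1{20\,\omega_j}\Big\}.
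\]
We claim that
\begin{equation}\label{eq:bad}
\PP\Big(\{\tr Y>t_1\}\cup\bigcup_{j\le k}\mathcal B_j\Big)\le(n^2+2)\,e^{-35n}.
\end{equation}

Since $|\sigma(x)|\le|x|$, we have $\PP(\tr Y>t_1)\le2^ne^{-nt_1/4}\le e^{-35n}$. Let $\sigma_0$ be equal to $0$ on the plateaus and to $\sigma$ elsewhere, and let $W=n^{-1}\sum_{c,\mu}\sigma_0(Z_{c\mu})^2$. On the combs $|\sigma(x)|\le\zeta|x|$. Hence, for a standard Gaussian $Z$,
\[
\E\, e^{\kappa\sigma_0(Z)^2}\le\E\, e^{Z^2/4}+\sum_j\frac2{\omega_j}\,e^{4\kappa R_j^2}\le2 .
\]
It follows that $\PP(W>t_0/144)\le4^ne^{-37n}\le e^{-35n}$.

Suppose that $\mathcal B_j$ occurs and that $W\le t_0/144$. Give channel $c$ the weight $v_{c1}^2/n$, so that the total weight exceeds $t_0$. Call the channel \emph{aligned} if $v_{c1}\ne0$ and $|v_{c2}/v_{c1}-\beta|\le1/(40\omega_j)$. The other channels have total weight at most $(40\omega_j\tau)^2\le t_0/4$.

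An aligned channel has $v_{c2}/v_{c1}\in[\frac16,6]$. So the aligned channels with a coordinate off the plateaus have total weight at most $36W\le t_0/4$. The remaining aligned channels have total weight at least $t_0/2$. Each of them has $v_c=Z_c$, with both coordinates on the same plateau, say the $i$-th. If $i>j$, then $|v_{c2}/v_{c1}-1|\le1/R_i\le1/(40\omega_j)$, which contradicts the last condition in $\mathcal B_j$. Hence $i\le j$, and the channel has weight at most $4R_j^2/n$.

Therefore at least $nt_0/(8R_j^2)$ of the ratios $Z_{c2}/Z_{c1}$ lie within $1/\omega_j$ of the multiple of $1/\omega_j$ closest to $\beta$. There are at most $6\omega_j\le n$ possibilities for this multiple. The ratios are independent Cauchy variables, and each lies in a given interval of length $2/\omega_j$ with probability at most $1/\omega_j$. Thus
\[
\PP(\mathcal B_j,\ W\le t_0/144)\le n\,2^n\,\omega_j^{-nt_0/(8R_j^2)}=n\,2^ne^{-bt_0n/8}\le n\,e^{-35n}.
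\]
Since $k\le n$, this proves \eqref{eq:bad}.

\emph{Step 4: the probability of hitting two opposite teeth.} Let $y\sim\CN(\mathbf0,Y)$, and let $F_j$ be the event that $y_1,y_2\in[S_j,4S_j]$ and $\sigma(y_1)\sigma(y_2)<0$. We claim that, for $j\le k$ and outside $\mathcal B_j$,
\begin{equation}\label{eq:teeth}
\PP(F_j\mid Y)\le c\,S_j\delta_j^2 .
\end{equation}
We drop the index $j$. On $F$, both coordinates lie in the set
\[
\mathcal T=\big\{x\in[S,4S]:\ \omega\log x\text{ is within }2\delta\text{ of }\tfrac12\Z\big\}.
\]
This set is a union of intervals of length at most $16S\delta/\omega$, separated by gaps of length at least $S/(4\omega)$. A Gaussian density is monotone on each side of its mean. We compare each interval, with at most two exceptions, with the adjacent gap on the side of the mean. This shows that a Gaussian law with any mean and standard deviation $u$ gives $\mathcal T$ mass at most
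\begin{equation}\label{eq:comb}
64\,\delta\Big(1+\frac S{\omega u}\Big).
\end{equation}

Outside $\mathcal B_j$, one of the following three cases occurs.
\begin{itemize}
\item $Y_{11}\le t_0$. Then $\PP(y_1\ge S\mid Y)\le e^{-S^2/(2t_0)}=\delta^2$.
\item $Y_{11}>t_0$ and $\tau\ge\eta/\omega$. Then \eqref{eq:comb}, applied to $y_1$ and to $y_2$ given $y_1$, yields \eqref{eq:teeth}.
\item $Y_{11}>t_0$, $\tau<\eta/\omega$, and either $\beta\notin[\frac15,5]$ or $|\beta-1|\le1/(20\omega)$. On $F$ we have $y_2/y_1\in[\frac14,4]$ and $\omega|\log(y_2/y_1)|\ge\frac14$, whence $|y_2/y_1-1|\ge1/(5\omega)$. In both subcases $|y_2/y_1-\beta|\ge1/(20\omega)$, so that $|Z'|\ge S/(20\eta)$. This has probability at most $2e^{-S^2/(800\eta^2)}\le2\delta^2$.
\end{itemize}

\emph{Step 5: proof of \eqref{eq:dear}.} Suppose that $\sigma(y_1)\sigma(y_2)<0$ and that no $F_j$, $j\ge1$, occurs. Then one coordinate lies in some $[S_i,4S_i]$, where $|\sigma|\le\zeta S_i$. The other one is positive, and it is either at least $R_i-1\ge mS_i/2$ or at most $R_{i-1}+2\le2S_i/m$. In both cases
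\[
-\sigma(y_1)\sigma(y_2)\le2\zeta|y|^2/m .
\]
Put $\theta=39/\zeta^2$, so that $2\theta\zeta/m\le1/(4t_1)$. For $Y$ outside the event in \eqref{eq:bad}, the bound \eqref{eq:teeth} gives
\[
\E\Big[e^{-\theta\sigma(y_1)\sigma(y_2)}\,\mathbf 1_{\{y_1,y_2<S_{k+1}\}}\ \Big|\ Y\Big]
\le\E\big[e^{|y|^2/(4t_1)}\mid Y\big]+\sum_{j\le k}c\,S_j\delta_j^2e^{39S_j^2}\le\sqrt2+\frac12<2 .
\]
For such $Y$, some $y_{c\mu}$ reaches $S_{k+1}=n$ with probability at most $2ne^{-n^2/(2t_1)}$. Markov's inequality now yields
\[
\PP(X<-0.9\,\zeta^2)\le(n^2+2)e^{-35n}+2ne^{-n^2/(2t_1)}+2^ne^{-35.1\,n},
\]
and \eqref{eq:dear} follows.

\emph{Step 6: conclusion.} Since $|\sigma(x)|\le|x|$, the sequence $(\K_n)_n$ is exponentially tight, as in Section~\ref{sec:proofmain}. A weak LDP for $\K_n$ or for $\K^{(3,n)}$ would thus be full, with a good rate function. By contraction, $X$ would satisfy an LDP with some rate function $J$. The upper bound and \eqref{eq:cheap} would give $J(-\zeta^2)\le30$. The lower bound and \eqref{eq:dear} would give $J(-\zeta^2)\ge34$. This is impossible.

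It remains to obtain the bound on the derivative in \eqref{eq:class}. By hypothesis, there are $\varepsilon>0$ and arbitrarily large $x$ with $\Lambda(x)\ge e^{\varepsilon x^2}$. Let $s=(\varepsilon/(4c_0))^{1/2}$. Choose such points $x_j$ so sparsely that $S_j=\lceil sx_j\rceil\le2sx_j$ meets the requirements of Step~1. Replace $\sigma$ by $\tilde\sigma(x)=\sigma(sx)/s$, and divide the inputs by $s$. This multiplies all covariances by $s^{-2}$, so the LDP still fails, and $|\tilde\sigma(x)|\le|x|$. The $j$-th summand of $\tilde\sigma$ is supported in $[x_j,\infty)$, and on its support
\[
|\tilde\sigma'(x)|\le e^{c_0S_j^2}\le e^{\varepsilon x_j^2}\le\Lambda(x_j)\le\Lambda(x).
\]
This completes the proof. \qed

\section{Conclusions}

The covariances of a Gaussian CNN satisfy an LDP as long as the local H\"older constants of its nonlinear stages grow like $e^{o(R^2)}$, and no weaker bound on these constants suffices. Within this class, the rate function is good exactly when the extractors grow at most linearly on the subspaces that the network explores. It agrees with the known formula at covariances of maximal rank, while at singular covariances it can couple layers that are not adjacent.

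We have not found a closed expression for $\bI$ at singular covariances. We also do not know whether the LDP survives when a layer satisfying only \ref{A4} precedes a layer satisfying only \ref{A3}.

\appendix
\section{Additional proofs}

\begin{proof}[Proof of Lemma \ref{lem:G}]
(a) On the ball of radius $R$ we have $|T|\le|T(0)|+\Lambda(R)R^r$. Each entry of $G^{(\ell)}$ is a linear combination of products of two extractors, and the claim follows.

(b) By \cite[Lemma~4.3]{BDL}, $G^{(\ell)}$ is continuous, and for every $\varepsilon>0$ there is $C_\varepsilon$ such that
\[
\|G^{(\ell)}(z)-G^{(\ell)}(z')\|\le C_\varepsilon\big[1+|z-z'|(|z|+|z'|)\big]+\varepsilon(|z|^2+|z'|^2).
\]
Taking $z'=0$ gives the quadratic growth. If $\|U\|,\|U'\|\le a$ and $|z|>R$, the ratio in the statement is at most $C_\varepsilon R^{-2}+2aC_\varepsilon\|U-U'\|+2a^2\varepsilon$. For $|z|\le R$ it tends to zero uniformly, by uniform continuity on compact sets. Let $\|U-U'\|\to0$, then $R\to\infty$, and then $\varepsilon\to0$.
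\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:var}]
Part (a) is \eqref{eq:DV} with $f(z)=\tr(\Theta G^{(\ell)}(\sqrt Qz))$.

For (b), let $h(Q')$ be the infimum of $\CH(\nu)$ over the compactly supported $\nu$ with $\Phi_\ell(Q,\nu)=Q'$. As a function on symmetric matrices, $h$ is convex, nonnegative and not identically infinite. Its Legendre transform at $\Theta$ is $\sup_\nu\{\int f\,d\nu-\CH(\nu)\}$, which is at most $\log\mgf_\ell(\Theta\mid Q)$ by \eqref{eq:DV}. The law proportional to $e^f\mathbf 1_{\{|z|\le R\}}\gamma$ gives the value $\log\int_{|z|\le R}e^fd\gamma$, so equality holds. By the Fenchel--Moreau theorem, $I_\ell(\cdot\mid Q)$ is the lower semicontinuous envelope of $h$. This proves (b).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:range}]
(a) Let $u\perp V_{\ell+1}$. The continuous function $u^\top G^{(\ell)}(\cdot)u\ge0$ has zero mean under $\CN(\mathbf0,\K^{(\ell)})$, whose support is $V_\ell$. So it vanishes on $V_\ell$. Hence $\ran G^{(\ell)}(z)\subset V_{\ell+1}$ for all $z\in V_\ell$. Both claims now follow by induction, from \eqref{eq:chain} and from Lemma~\ref{lem:var}(b) respectively.

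(b) For large $k$ we have $\ran Q_k=V_\ell$, so $\CN(\mathbf0,Q_k)$ has a density $\psi_k$ with respect to $\CN(\mathbf0,Q)$. The explicit form of $\psi_k$ shows that its norm in $L^p(\CN(\mathbf0,Q))$ tends to $1$ for every $p<\infty$. For $\theta\in(0,1)$, H\"older's inequality gives
\[
\mgf_\ell(\theta\Theta\mid Q_k)\le\mgf_\ell(\Theta\mid Q)^\theta\,\|\psi_k\|_{L^{1/(1-\theta)}} .
\]
Therefore $\liminf_kI_\ell(Q_k'\mid Q_k)\ge\theta\,[\tr(\Theta Q')-\log\mgf_\ell(\Theta\mid Q)]$. Take the supremum over $\Theta$ and let $\theta\uparrow1$.
\end{proof}

\end{document}
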